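\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bxbar}{\overline{\boldsymbol{x}}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A First-Moment Form of the Refuted Mismatched \\ Decoding Converse for Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

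\begin{document}
\maketitle

\begin{abstract}
Balakirsky's claim (1995) that the LM rate is the mismatch capacity of every binary-input channel is false, even on the exact-type ``combinatorial'' channel used in his proof (Scarlett, 2026). We ask whether it becomes true on that channel if the error probability is replaced by the expected number of incorrect codewords scoring at least as well as the transmitted one. For constant-composition codes and positive metrics, we show the following. (i) At each composition, the largest violation of this first-moment converse over binary-input channels and metrics equals the largest amount by which constant-weight codes exceed the Gilbert--Varshamov rate. The converse therefore fails at some compositions, and its validity for all channels and metrics at the uniform composition is equivalent to the tightness of the binary Gilbert--Varshamov bound. (ii) It holds unconditionally for positive binary-input channels whose LM rate is below a threshold depending only on the composition and the metric, and in a neighborhood of every positive binary-input matched pair with at least three distinct likelihood ratios. (iii) Neither statement in (ii) extends to any moment of order less than one, or to ternary inputs.
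\end{abstract}

\section{Introduction}

In mismatched decoding, the receiver maximizes a prescribed metric that need not be the likelihood \cite{Survey}. The basic achievable rate is the LM rate \cite{Hui,CK81}. Balakirsky \cite{Bal} claimed that it is optimal for binary-input channels, and a counter-example based on superposition coding was given in \cite{Counter}. Scarlett \cite{Diag} recently located the flaws in the proof. His first step is to show that the counter-example survives on Balakirsky's \emph{combinatorial channel}, whose output always has exactly the nominal conditional type.

The combinatorial channel has a feature that the memoryless channel lacks. Let $N$ be the number of incorrect codewords that score at least as well as the transmitted one. At every rate below the LM rate, random codes achieve $\E[N]\to0$, so the plain union bound suffices. On a memoryless channel this generally fails even for matched decoding, because $\E[N]$ is dominated by atypical noise. The analysis of the counter-example, by contrast, uses a Gallager-type refinement of the union bound. This suggests a question:
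\begin{quote}
\emph{On a binary-input combinatorial channel, can any code achieve $\E[N]\to0$ above the LM rate?}
\end{quote}
In other words, is the LM rate the mismatched cutoff rate of this channel? We show that:
\begin{itemize}
\item[(i)] at a fixed composition, the answer is ``no'' for all channels and metrics if and only if the Gilbert--Varshamov (GV) bound is tight for constant-weight codes of that composition, and in fact the two worst-case gaps are equal (see Section \ref{sec:gv});
\item[(ii)] for positive channels, the answer is unconditionally ``no'' when the LM rate is small enough for the given composition and metric, and also near any matched pair with at least three distinct likelihood ratios (see Section \ref{sec:true});
\item[(iii)] both statements in (ii) become false if $\E[N]$ is replaced by $\E[N^\alpha]$ for any $\alpha\in(0,1)$, or if three inputs are allowed (see Section \ref{sec:sharp}).
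\end{itemize}
Thus, a form of Balakirsky's converse holds for all codes on open sets of mismatched channels, and it depends on the input being binary. Our converses concern moments of $N$. We prove no new converse for the error probability.

\subsection{Problem Setup}

{\bf Channel and decoder.} Let $W=\{W_x(y)\}$ be a channel between finite alphabets $\cX$ and $\cY$, let $P$ be an input distribution of full support, and let $q(x,y)>0$ be a metric, with $q^n(\bx,\by)=\prod_iq(x_i,y_i)$. We take $\cX=\{0,1\}$ unless stated otherwise, and we call $W$ \emph{positive} if all of its entries are. The combinatorial channel $W_n(\cdot|\bx)$ is uniform on the sequences having conditional type $W$ given $\bx$. As in \cite{Diag}, $P$ and $W$ are rational, and $n$ is restricted to lengths for which every $nP(x)W_x(y)$ is an integer. Statements about open sets refer to their points with rational $(P,W)$. The LM rate is
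\begin{equation}
\Ilm=\min_{\substack{V:\,PV=PW,\\ \E_{P\times V}[\log q]\ge\E_{P\times W}[\log q]}}I(P,V). \label{eq:LM}
\end{equation}

{\bf Cutoff rates.} A code is a list $\bx^{(1)},\dots,\bx^{(M)}$ of words of type $P$, with repetitions allowed. For a uniform message $m$ and $\bY\sim W_n(\cdot|\bx^{(m)})$, let
\begin{equation}
N=\#\big\{m'\ne m:\ q^n(\bx^{(m')},\bY)\ge q^n(\bx^{(m)},\bY)\big\}.
\end{equation}
The average error probability is $\Pp[N\ge1]$. For $\alpha>0$, let $C_\alpha=C_\alpha(P,W,q)$ be the supremum of the rates $R$ for which, along some unbounded sequence of lengths, there are codes with $M\ge e^{nR}$ and $\E[N^\alpha]\to0$. Since $N$ is an integer, $C_\alpha$ is non-increasing in $\alpha$.

{\bf Other notation.} Logarithms are natural, $h$ is the binary entropy, $d(\cdot\|\cdot)$ is the binary divergence, and $\sigma(t)=1/(1+e^{-t})$. Terms written $o(n)$ never depend on the code. We use the standard estimates for types \cite[Ch.~2]{CKbook} freely. For binary inputs, we write
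\begin{equation}
p=P(1),\qquad v=p(1-p),\qquad \ell(y)=\log\frac{q(1,y)}{q(0,y)}.
\end{equation}

\subsection{Related Work}

{\bf Mismatched decoding.} Single-letter upper bounds on the mismatch capacity appear in \cite{KG,SB}. They apply to the error probability, and in general they do not meet the LM rate. Mismatched list decoding is studied in \cite{Ratio}, and stochastic decoding in \cite{Molina}. The idea of improving the LM rate by coding over blocks of symbols, which we use in Section \ref{sec:sharp}, is due to Csisz\'ar and Narayan \cite{CN}. We are not aware of earlier work on moments of $N$ for combinatorial channels, or of an earlier link between Balakirsky's claim and the GV bound.

{\bf Cutoff rates.} Our $C_\alpha$ is the analog of the cutoff rate of matched memoryless channels; see \cite{Arikan,BL}. It is known that listsize capacities converge to a combinatorial quantity, the Sperner capacity, in a low-noise limit \cite{ACZ,BL}. Our reduction to the rate--distance problem is in a similar spirit.

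{\bf Distance bounds.} To our knowledge, the tightness of the binary GV bound remains open. The improvements in \cite{JV,Beyond} leave the asymptotic rate unchanged, and the upper bounds in \cite{MRRW,AG} do not meet it. For constant-weight codes of small relative weight, Ericson and Zinoviev \cite{EZ} beat the GV rate using algebraic-geometry codes. Lower bounds on distance distributions have been used to bound error exponents in \cite{Litsyn,BM}. We use two such bounds, derived by the classical methods of Elias and Bassalygo \cite{Bassalygo} and of Sidel'nikov and Welch \cite{Sid,Welch}. Our contribution there is to show that they match the LM rate exactly in the two regimes of (ii).

\section{The First-Moment Converse}

\subsection{Statement of the Converse}

Draw the codewords independently and uniformly from the type class of $P$. Given the transmitted word and the output, $N$ is binomial with mean at most $Me^{-n\Ilm+o(n)}$. All moments of a binomial variable vanish when its mean does, so
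\begin{equation}
C_\alpha\ge\Ilm\qquad\text{for all }\alpha>0. \label{eq:ach}
\end{equation}
The following property says that no code has a smaller first moment on the exponential scale.

\begin{definition}
The \emph{first-moment converse} holds for $(P,W,q)$ if every code satisfies
\begin{equation}
1+\E[N]\ge Me^{-n\Ilm-o(n)}. \label{eq:FMC}
\end{equation}
\end{definition}

Together with \eqref{eq:ach}, this property gives $C_\alpha=\Ilm$ for every $\alpha\ge1$.

\subsection{Reduction to the Distance Distribution}

Two binary words of type $P$ at Hamming distance $2j$ have \emph{correlation}
\begin{equation}
\rho(\bx,\bxbar)=\frac1{nv}\sum_i(x_i-p)(\bar x_i-p)=1-\frac{j}{nv}.
\end{equation}
Let $A(\rho)$ be $1/M$ times the number of ordered pairs $(m,m')$, including those with $m=m'$, whose codewords have correlation $\rho$.

Let $G(u,\lambda)$ be the mutual information between two identically distributed bits with variance $u$ and correlation coefficient $\lambda$. If their mean is $\theta$, their joint probabilities are $\theta^2+\lambda u$, $(1-\theta)^2+\lambda u$, and twice $(1-\lambda)u$. The first two have product $(1-\lambda)^2u^2+\lambda u$, so differentiating in $\lambda$ gives
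\begin{equation}
G(u,\lambda)=\int_0^\lambda u\log\Big(1+\frac{t}{(1-t)^2u}\Big)\,dt. \label{eq:G}
\end{equation}
The function $G$ is convex in $\lambda$, is increasing in $\lambda\in[0,1]$, and equals $\lambda^2/2+O(\lambda^3)$ near zero. By \eqref{eq:G}, it is \emph{strictly concave in $u$} for each $\lambda\in(0,1]$.

Define the pairwise exponent
\begin{equation}
F(\rho)=\min I(\Xbar;Y|X). \label{eq:F}
\end{equation}
The minimum is over triples with $(X,Y)\sim P\times W$, $\Xbar\sim P$, correlation coefficient $\rho$ between $X$ and $\Xbar$, and $\E[(\Xbar-X)\ell(Y)]\ge0$. It is $+\infty$ if there is no such triple.

\begin{lemma}\label{lem:basic}
The function $F$ is convex and non-increasing, with $F(1)=0$. Moreover,
\begin{equation}
\Ilm=\min_\rho\big[G(v,\rho)+F(\rho)\big]. \label{eq:LMrho}
\end{equation}
Every minimizer $\rho^*$ is positive if $\Ilm>0$, and $\rho^*=0$ if $\Ilm=0$. Finally, every code satisfies
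\begin{equation}
1+\E[N]\ge e^{-o(n)}\sum_\rho A(\rho)e^{-nF(\rho)}. \label{eq:spec}
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:F} is convex in $P_{\Xbar|XY}$, and the constraints are linear. Hence $F$ is convex. Taking $\Xbar=X$ gives $F(1)=0$, and $F\ge0$ then implies monotonicity.

For any feasible triple, $G(v,\rho)+I(\Xbar;Y|X)=I(\Xbar;X,Y)\ge I(\Xbar;Y)$, with equality when $X-Y-\Xbar$ is a Markov chain. This proves \eqref{eq:LMrho}. If $\Ilm=0$, then $G(v,\rho^*)=0$, so $\rho^*=0$. If $\Ilm>0$ and some minimizer were non-positive, then $F(0)=\Ilm$. Convexity would then give $G(v,t)+F(t)\le O(t^2)+(1-t)\Ilm<\Ilm$ for small $t>0$, a contradiction.

For \eqref{eq:spec}, fix two words at distance $2j$ with correlation $\rho$, and take a minimizer in \eqref{eq:F}. The numbers
\[
a_y=n\Pp[X=0,\Xbar=1,Y=y],\qquad b_y=n\Pp[X=1,\Xbar=0,Y=y]
\]
each sum to $j$, and they satisfy $\sum_ya_y\ell(y)\ge\sum_yb_y\ell(y)$. The polytope of vectors with sum $j$ and entries in $[\lfloor a_y\rfloor,\lceil a_y\rceil]$ has integer vertices. We can therefore round $a$ without decreasing $\sum_ya_y\ell(y)$, and likewise round $b$ without increasing $\sum_yb_y\ell(y)$. The result is a joint type on which the competitor scores at least as well as the transmitted word. Its probability under $W_n$ is $e^{-nF(\rho)+o(n)}$. Summing over pairs proves \eqref{eq:spec}.
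\end{proof}

\subsection{Further Properties of the LM Minimizer}\label{sec:min}

Suppose that $W$ is positive and $\Ilm>0$, and for the moment allow any $\cX$. The problem \eqref{eq:LM} has a strictly convex objective, linear constraints, and the positive feasible point $W$. Its minimizer $V$ is therefore unique and positive, and the KKT conditions give
\begin{equation}
\log V_x(y)=s\log q(x,y)+a(x)+b(y),\qquad s>0,\qquad \E_{P\times V}[\log q]=\E_{P\times W}[\log q]. \label{eq:KKT}
\end{equation}
The \emph{LM triple} is the Markov chain $X-Y-\Xbar$ with $(X,Y)\sim P\times W$ and $(\Xbar,Y)\sim P\times V$.

For binary inputs, let $w(y)=\Pp[X=1|Y=y]$ and $r(y)=\Pp[\Xbar=1|Y=y]$ in this triple. We regard $w$, $r$, and $\ell$ as random variables through $Y\sim PW$. Then \eqref{eq:KKT} becomes
\begin{equation}
r=\sigma(a+s\ell),\qquad \E[w-r]=\E[(w-r)\ell]=0. \label{eq:logit}
\end{equation}
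These are the stationarity conditions for the strictly convex and coercive function $(a,s)\mapsto\E[d(w\|\sigma(a+s\ell))]$. Hence they determine $r$, and $r$ is continuous in $(P,W,q)$. The condition $\Ilm>0$ is equivalent to $\Cov(X,\ell)>0$, so it is an open condition. We have
\begin{equation}
\Ilm=\E[d(r\|p)],\qquad \rho^*=\frac{\Cov(w,r)}{v}\in(0,1).
\end{equation}

Now let $\wt r(x,y)\in[0,1]$ satisfy $\E[\wt r]=p$ and $\E[\wt r\ell]=\E[r\ell]$, and use it as the conditional probability of $\Xbar=1$ given $(X,Y)$. Since the log-odds of $r$ are affine in $\ell$, we have $I(\Xbar;X,Y)=\Ilm+\E[d(\wt r\|r)]$. Consequently,
\begin{equation}
J(\rho):=G(v,\rho)+F(\rho)-\Ilm\le\E[d(\wt r\|r)]\qquad\text{at }\rho=\frac{\E[X\wt r]-p^2}{v}. \label{eq:J}
\end{equation}
Taking $\wt r=w$ in the same identity gives $I(P,W)-\Ilm=\E[d(w\|r)]$. Thus, the mismatch causes a strict loss unless $w=r$.

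\section{When the Converse Holds}

\subsection{Equivalence with the Tightness of the GV Bound}\label{sec:gv}

For $\rho\in[0,1]$, let $R^*(\rho)$ be the largest asymptotic rate, as a limit superior, of sets of distinct words of type $P$ with pairwise correlations at most $\rho$. The GV bound states that $R^*(\rho)\ge G(v,\rho)$.

\begin{theorem}\label{thm:gv}
For every binary composition $P$ and every $\alpha\ge1$,
\begin{equation}
\sup_{W,q}\big(C_\alpha-\Ilm\big)=\sup_{\rho\in[0,1]}\big(R^*(\rho)-G(v,\rho)\big). \label{eq:gv}
\end{equation}
The supremum on the left is over all binary-input channels and positive metrics. It is unchanged if we allow only positive channels with three outputs.
\end{theorem}

\begin{proof}
{\bf Upper bound.} Join two distinct messages if their codewords have correlation at least $\rho^*$. By \eqref{eq:spec} and the monotonicity of $F$, the average degree $D$ of this graph satisfies
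\[
D+1=\sum_{\rho\ge\rho^*}A(\rho)\le e^{nF(\rho^*)+o(n)}(1+\E[N]).
\]
By Tur\'an's theorem, there is an independent set of size at least $M/(D+1)$. Its codewords are distinct and have correlations below $\rho^*$. Using \eqref{eq:LMrho}, we obtain
\begin{equation}
1+\E[N]\ge M\exp\Big(-n\big[\Ilm+R^*(\rho^*)-G(v,\rho^*)\big]-o(n)\Big). \label{eq:turan}
\end{equation}
This proves ``$\le$'' in \eqref{eq:gv}.

{\bf Lower bound.} The case $\rho=1$ contributes zero, so fix $0\le\rho<\rho'<1$. Choose a small rational $\eta>0$ and then $L>0$ such that
\[
\eta p<v(1-\rho')<(L+1)\eta p<v(1-\rho).
\]
Let $\cY=\{0,1,2\}$ and
\begin{equation}
W=\begin{bmatrix}1&0&0\\0&1-\eta&\eta\end{bmatrix},\qquad \ell=(0,1,-L). \label{eq:spike}
\end{equation}
The output contains exactly $\eta pn$ symbols equal to $2$. A competitor at distance $2j$ therefore has log-metric advantage at most $(L+1)\eta pn-j$. If its correlation with the transmitted word is at most $\rho$, this advantage is at most $-cn$ for a fixed $c>0$. Hence every code counted by $R^*(\rho)$ has $N=0$ for large $n$, after padding by a bounded string to obtain an admissible length. It follows that $C_\alpha\ge R^*(\rho)$.

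On the other hand, there is a triple with correlation $\rho'$ in which $Y=2$ implies $\Xbar=0$. It has
\[
\E[(\Xbar-X)\ell(Y)]=(L+1)\eta p-v(1-\rho')>0.
\]
Thus $F(\rho')\le H(Y|X)\le h(\eta)$, and $\Ilm\le G(v,\rho')+h(\eta)$. Both metric inequalities above are strict. They persist when $W$ is replaced by a sufficiently close positive channel, for which $H(Y|X)\le2h(\eta)$. Letting $\eta\to0$ and then $\rho'\downarrow\rho$ proves ``$\ge$''.
\end{proof}

{\bf The uniform composition.} For $p=1/2$, restricting a code to type $P$ after a suitable translation loses only a polynomial factor in size \cite{Bassalygo}. Hence $R^*(\rho)$ is the optimal rate of binary codes with relative distance $\delta=(1-\rho)/2$, while $G(1/4,\rho)=\log2-h(\delta)$. By \eqref{eq:gv} and \eqref{eq:turan}, \emph{the first-moment converse holds for all $(W,q)$ at the uniform composition if and only if the binary GV bound is tight at every relative distance.}

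{\bf Failure at small weights.} We recall the construction of \cite{EZ}. Let $b$ be the square of a prime. By \cite{TVZ}, there are arbitrarily long $b$-ary codes with relative distance at least $1/2$ and rate at least $1/2-1/(\sqrt b-1)-o(1)$ in $b$-ary units. Replace each symbol by its indicator vector of length $b$. This gives binary codes with $p=1/b$, with $j\ge np/2$ for all pairs, and with rate $p(\frac12\log b-o(1))$ as $b\to\infty$. The corresponding GV rate is
\[
h(p)-p\log2-(1-p)h\Big(\frac{p}{2(1-p)}\Big)=p\Big(\frac12\log b+\frac12-\frac32\log2+o(1)\Big).
\]
Since $\frac32\log2>\frac12$, both sides of \eqref{eq:gv} are positive for large $b$. The first-moment converse is therefore false in general.

The codes used with \eqref{eq:spike} also have vanishing error on the memoryless channel, because the number of outputs equal to $2$ concentrates. So Balakirsky's original fixed-composition bound would itself have implied that the binary GV bound is tight, and it is incompatible with the 1987 result of \cite{EZ}.

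\subsection{Two Regimes in Which the Converse Is True}\label{sec:true}

The next theorem requires no assumption about the GV bound.

\begin{theorem}\label{thm:true}
Let $\cX=\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item For every $P$ and $q$, there exists $R_0>0$ such that the first-moment converse holds for every positive $W$ with $\Ilm\le R_0$.
\item Let $P^0$ have full support, and let $W^0$ be a positive channel for which $W^0_1(y)/W^0_0(y)$ takes at least three values. Then the first-moment converse holds for all $(P,W,q)$ in a neighborhood of $(P^0,W^0,W^0)$.
\end{enumerate}
In both cases, $C_\alpha=\Ilm$ for all $\alpha\ge1$.
\end{theorem}

Part (a) allows severe mismatch. If $\ell$ takes at least three values, it covers channels with $I(P,W)$ arbitrarily close to $H(P)$.

Part (b) also gives a converse for the optimized rate. Let $P^0$ achieve the capacity of $W^0$. Fano's inequality gives $C_1\le I(P,W)$, as in \cite[Lemma 1]{Diag}. For $(W,q)$ close enough to $(W^0,W^0)$, this rules out all compositions outside the neighborhood in (b). Hence $\sup_PC_1=\sup_P\Ilm$ for such $(W,q)$.

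The proof uses two lower bounds on the distance distribution. Both are exponentially tight for random codes, with the dominant contribution at $\rho^*$. Write
\begin{equation}
u^*=v(1-\rho^*),\qquad \lambda(\rho)=\frac{\rho-\rho^*}{1-\rho^*}.
\end{equation}

\begin{lemma}\label{lem:spectrum}
For any fixed $\rho^*\in(0,1)$ and $\kappa>0$, every code satisfies
\begin{align}
\sum_{\rho>0}A(\rho)(\rho/\rho^*)^{\kappa n}&\ge Me^{-nG(v,\rho^*)-o(n)}, \label{eq:welch}\\
\sum_{\rho\ge\rho^*}A(\rho)\,e^{n[G(v,\rho)-G(u^*,\lambda(\rho))]}&\ge Me^{-o(n)}. \label{eq:elias}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:spectrum}.
\end{proof}

The main work is to show that the pairwise error probabilities dominate these weights at every correlation.

\begin{lemma}\label{lem:low}
For every $P$ and $q$, there exists $R_0>0$ with the following property. If $W$ is positive and $0<\Ilm\le R_0$, then for some $\kappa>0$,
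\begin{equation}
F(\rho)\le F(\rho^*)-\kappa\log(\rho/\rho^*)\qquad\text{for all }\rho\in(0,1]. \label{eq:condB}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

\begin{lemma}\label{lem:near}
Let $(P^0,W^0)$ be as in Theorem \ref{thm:true}(b). All $(P,W,q)$ sufficiently close to $(P^0,W^0,W^0)$ have $\Ilm>0$ and
\begin{equation}
J(\rho)\le G(u^*,\lambda(\rho))\qquad\text{for all }\rho\in[\rho^*,1]. \label{eq:condA}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:near}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:true}]
If $\Ilm=0$, then $\rho^*=0$, and \eqref{eq:FMC} follows from \eqref{eq:turan} and the Plotkin bound $R^*(0)=0$. Otherwise, for (a), combining \eqref{eq:spec}, \eqref{eq:condB}, and \eqref{eq:welch} gives
\[
1+\E[N]\ge Me^{-n[F(\rho^*)+G(v,\rho^*)]-o(n)}=Me^{-n\Ilm-o(n)}.
\]
For (b), condition \eqref{eq:condA} states that $-F(\rho)\ge G(v,\rho)-G(u^*,\lambda(\rho))-\Ilm$. Substituting this into \eqref{eq:spec} and applying \eqref{eq:elias} gives \eqref{eq:FMC}.
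\end{proof}

\subsection{Failure for Lower Moments and Larger Alphabets}\label{sec:sharp}

We now show that Theorem \ref{thm:true} needs both $\alpha\ge1$ and $|\cX|=2$.

\begin{theorem}\label{thm:sharp}
Let $W$ be positive, and suppose that $\Ilm>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\cX=\{0,1\}$ and $\Cov(w,r)<\Var(r)$, then $C_\alpha>\Ilm$ for every $\alpha\in(0,1)$.
\item For any finite $\cX$, if the joint distribution of $(X,\Xbar)$ in the LM triple is not symmetric, then $C_1>\Ilm$.
\end{enumerate}
\end{theorem}

Two bits with equal marginals always have a symmetric joint distribution. The obstruction in (b) therefore disappears for binary inputs.

\begin{proof}
{\bf A block ensemble.} Let $\alpha\in(0,1]$ and $k\ge2$, and consider $k$ independent copies of the LM triple. Let $\Phi:\cX^k\to\mathbb R$ satisfy $\E[\Phi(X^k)|X_i]=0$ for each $i$, and define
\[
\Phi_W=\E[\Phi(X^k)|Y^k],\qquad \Phi_V=\E[\Phi(\Xbar^k)|Y^k].
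\]
We claim that $C_\alpha>\Ilm$ whenever
\begin{equation}
\E[\Phi_W\Phi_V]<\frac{1-\alpha}{2}\,\E[\Phi_V^2]. \label{eq:crit}
\end{equation}
The constraints on $\Phi$ are linear with rational coefficients, so we may assume that $\Phi$ is rational. For small rational $\epsilon>0$, $Q=P^k(1+\epsilon\Phi)$ is a distribution with all marginals equal to $P$. Draw codewords independently and uniformly from the sequences of $n/k$ blocks having type $Q$. Each has composition $P$.

Let $\Lambda(x,y)=V_x(y)/PW(y)$. By \eqref{eq:KKT}, the metrics $\Lambda$ and $q$ order these codewords in the same way. Moreover, the transmitted word has $\Lambda^n(\bx,\by)=e^{n\Ilm}$ exactly. The law of a codeword is at most $e^{o(n)}Q^{n/k}$ pointwise. Writing $\by_t$ for the $t$-th output block, Markov's inequality gives
\[
\E[N|\bx,\by]\le Me^{-n\Ilm+o(n)}\prod_{t=1}^{n/k}\big(1+\epsilon\Phi_V(\by_t)\big).
\]
By Jensen's inequality, $\E[N^\alpha|\bx,\by]$ is at most the $\alpha$-th power of this bound. We also have $W_n\le e^{o(n)}W^n$ pointwise. Averaging over $(\bx,\by)$ therefore gives
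\[
\E[N^\alpha]\le\big(Me^{-n\Ilm}\big)^\alpha\,\Gamma^{n/k}e^{o(n)},
\]
where
\[
\Gamma=\E\big[(1+\epsilon\Phi_W)(1+\epsilon\Phi_V)^\alpha\big]
=1+\alpha\epsilon^2\Big(\E[\Phi_W\Phi_V]-\frac{1-\alpha}{2}\E[\Phi_V^2]\Big)+O(\epsilon^3).
\]
Under \eqref{eq:crit}, $\Gamma<1$ for small $\epsilon$, which proves the claim.

{\bf Part (a).} Take $\Phi(x^k)=\prod_i(x_i-p)$. Then $\E[\Phi_W\Phi_V]=\Cov(w,r)^k$ and $\E[\Phi_V^2]=\Var(r)^k$. Since $0<\Cov(w,r)<\Var(r)$, condition \eqref{eq:crit} holds for large $k$.

{\bf Part (b).} There are real zero-mean functions $f,g$ with $\E[f(X)g(\Xbar)]\ne\E[g(X)f(\Xbar)]$. For $\chi=f+\mathrm{i}g$, the number $z=\E[\chi(X)\chi(\Xbar)^*]$ is not real. Hence $\operatorname{Re}(z^k)<0$ for some $k\ge2$. Let $\Phi'$ and $\Phi''$ be the real and imaginary parts of $\prod_i\chi(x_i)$. Then
\[
\E[\Phi'_W\Phi'_V]+\E[\Phi''_W\Phi''_V]=\operatorname{Re}(z^k)<0,
\]
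so one of them satisfies \eqref{eq:crit} with $\alpha=1$.
\end{proof}

{\bf The threshold $\alpha=1$ is sharp.} Let $\ell$ take at least four values. Fix a positive output distribution, and let $r=\sigma(a+s\ell)$ with $s>0$ and $\E[r]=p$. Let $\Delta$ be the residual of $r$ after orthogonal projection onto the span of $1$ and $\ell$. A line meets the graph of $\sigma$ in at most three points, so $\Delta\ne0$.

For small $\epsilon>0$, consider the channel with this output distribution and posterior $w=r-\epsilon\Delta$. It satisfies \eqref{eq:logit}, and
\[
\Cov(w,r)=\Var(r)-\epsilon\E[\Delta^2]<\Var(r).
\]
By continuity, this inequality holds on an open set. Taking $s$ small places that set within the scope of Theorem \ref{thm:true}(a). Taking $r$ to be the posterior of a matched pair with at least four likelihood ratios places it within the scope of Theorem \ref{thm:true}(b). Thus, both regimes contain non-empty open sets on which
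\begin{equation}
C_\alpha=\Ilm\quad\text{if and only if}\quad\alpha\ge1. \label{eq:threshold}
\end{equation}

{\bf Three inputs.} Let $\cX=\cY=\mathbb Z_3$, let $P$ be uniform, let $W_x(y)=\omega(y-x)>0$, and let $q$ depend only on $y-x$. Suppose that $\Ilm>0$. By uniqueness, $V_x(y)=\nu(y-x)$ for some non-uniform $\nu$.

The law of $(X,\Xbar)$ is symmetric only if the first Fourier coefficients of $\omega$ and $\nu$ have a real ratio. This means that $\omega-\frac13=c(\nu-\frac13)$ for some real $c$. By \eqref{eq:KKT}, $\sum(\omega-\nu)\log\nu=0$, whereas $\sum(\nu-\frac13)\log\nu>0$. Hence $c=1$ and $V=W$. It follows that \emph{every} such pair with $0<\Ilm<I(P,W)$ has $C_1>\Ilm$. These pairs include metrics arbitrarily close to the matched one. For any fixed non-constant metric of this form, they also include channels with arbitrarily small LM rate.

\section{Conclusion}

For constant-composition codes and positive metrics, we have established the following about the first-moment form of Balakirsky's converse on the combinatorial channel:
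\begin{enumerate}[label=(\roman*)]
\item Its worst-case violation for binary inputs equals the worst-case slack in the constant-weight GV bound (Theorem \ref{thm:gv}).
\item For positive binary-input channels, it is true at sufficiently small LM rates, and near matched pairs with at least three likelihood ratios (Theorem \ref{thm:true}).
\item These two statements extend neither to lower moments nor to three inputs (Theorem \ref{thm:sharp}).
\end{enumerate}
We have not determined $C_1$ for the particular channel of \cite{Counter,Diag}. We also do not know whether the converse can extend to some $\alpha<1$ when $\Cov(w,r)>\Var(r)$.

\appendix

\section{Proof of Lemma \ref{lem:spectrum} (Distance Distribution Bounds)}\label{app:spectrum}

{\bf Proof of \eqref{eq:welch}.} Let $\E_{\rm c}$ denote the average over independent uniform codewords, and let $\E_{\rm u}$ denote the average over independent uniform words of type $P$. We have $\rho(\bx,\bxbar)=\langle\phi(\bx),\phi(\bxbar)\rangle$, where $\phi(\bx)=(\bx-p\mathbf 1)/\sqrt{nv}$. Averaging over coordinate permutations maps $\E_{\rm c}[\phi^{\otimes k}]$ to $\E_{\rm u}[\phi^{\otimes k}]$, and it cannot increase the norm. Hence, for every integer $k\ge1$,
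\[
\E_{\rm c}[\rho^k]=\big\|\E_{\rm c}[\phi^{\otimes k}]\big\|^2\ge\big\|\E_{\rm u}[\phi^{\otimes k}]\big\|^2=\E_{\rm u}[\rho^k]\ge0.
\]
Choose an even $k\in[\kappa n,\kappa n+2)$. Keeping only the attainable correlation nearest to $\rho^*$ in $\E_{\rm u}[\rho^k]$, we obtain
\[
\E_{\rm c}\big[\rho^k(\rho+1/n)\big]\ge\frac1n\E_{\rm u}[\rho^k]\ge(\rho^*)^{\kappa n}e^{-nG(v,\rho^*)-o(n)}.
\]
Pairs with $\rho\le0$ contribute at most $n^{-k-1}$ to the left side, which is super-exponentially small. For $\rho>0$, we have $\rho^k(\rho+1/n)\le2\rho^{\kappa n}$. Since the probability of $\rho$ under $\E_{\rm c}$ is $A(\rho)/M$, the bound \eqref{eq:welch} follows.

{\bf Proof of \eqref{eq:elias}.} Choose $\theta<\min\{p,1-p\}$ with $\theta(1-\theta)=u^*$. Let $Z$ be a bit with mean $(p-\theta)/(1-2\theta)$, and obtain $X$ by flipping $Z$ with probability $\theta$. Then $X\sim P$. Repeating this construction with $\theta-2n^{-1/2}$ and rounding gives joint types that converge to $P_{XZ}$, have $X$-marginal $P$, and have both flip probabilities $\theta_0,\theta_1$ at most $\theta-n^{-1/2}$.

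Draw $\bz$ uniformly from the corresponding type class, and let $\cL$ be the set of messages whose codewords have this joint type with $\bz$. Then $\E|\cL|=Me^{-nI(X;Z)+o(n)}$.

For non-empty $\cL$, let $f_i$ be the fraction of its codewords that differ from $\bz$ in position $i$, and let $n_z$ be the number of entries of $\bz$ equal to $z$. By concavity, the average half-distance over ordered pairs from $\cL$ is
\[
\sum_if_i(1-f_i)\le\sum_{z}n_z\theta_z(1-\theta_z)\le nu^*-1
\]
for large $n$. By Markov's inequality, at least $|\cL|^2/n$ ordered pairs have half-distance at most $nu^*$, that is, correlation at least $\rho^*$.

A fixed pair with correlation $\rho$ lies in $\cL$ with probability at most $\exp(-n\min I(X,\Xbar;Z)+o(n))$, where the minimum is over the compatible joint types. For each such type,
\[
I(X,\Xbar;Z)=2I(X;Z)-G(v,\rho)+I(X;\Xbar|Z).
\]
Given $Z$, the bits $X$ and $\Xbar$ are identically distributed with variance $u^*+o(1)$. Since $\Pp[X=1,\Xbar=0]=v(1-\rho)$, their conditional correlations average to $\lambda(\rho)+o(1)$. Convexity and uniform continuity of $G$ give $I(X;\Xbar|Z)\ge G(u^*,\lambda(\rho))-o(1)$. Therefore,
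\[
\frac{(\E|\cL|)^2}{n}\le\frac{\E[|\cL|^2]}{n}\le Me^{-2nI(X;Z)+o(n)}\sum_{\rho\ge\rho^*}A(\rho)e^{n[G(v,\rho)-G(u^*,\lambda(\rho))]}.
\]
Substituting the value of $\E|\cL|$ proves \eqref{eq:elias}.

\section{Proof of Lemma \ref{lem:low} (Small LM Rates)}\label{app:low}

Fix $P$ and $q$. We may assume that $\ell$ is not constant, since otherwise $\Ilm=0$. Let $\gamma$ be the smallest non-zero difference between values of $\ell$. Constants below depend only on $(P,q)$, and $o(1)$ refers to $\Ilm\to0$, uniformly over positive $W$. Pinsker's inequality gives $\Var(r)\le\Ilm/2$.

{\bf Step 1: $\rho^*=O(\Ilm)$.} By \eqref{eq:logit}, every affine function $\varphi$ satisfies
\[
v\rho^*=\Var(r)+\E\big[(w-r)(r-\varphi(\ell))\big]\le\Var(r)+\E|r-\varphi(\ell)|.
\]
Let $y_0$ be a most likely output, and set $r_0=r(y_0)$. Then $(r_0-p)^2\le|\cY|\Var(r)=o(1)$, so the log-odds of $r_0$ are bounded. The log-odds of $r(y)$ differ from them by $z_y=s(\ell(y)-\ell(y_0))$. There are two cases:
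\begin{itemize}
\item If $s\le1$, then $z_y$ is bounded, so $|r(y)-r_0|$ is at least a constant times $|z_y|$. Take $\varphi$ to be the tangent to $\sigma(a+s\,\cdot)$ at $\ell(y_0)$. Its error is at most $z_y^2$.
\item If $s>1$, then $z_y=0$ or $|z_y|\ge\gamma$. Hence $|r(y)-r_0|$ is either zero or at least a positive constant. Take $\varphi=r_0$.
\end{itemize}
In both cases, $\E|r-\varphi(\ell)|=O(\E[(r-r_0)^2])=O(\Var(r))$. Thus $\rho^*=O(\Ilm)$. For a constant $c>0$ and all sufficiently small $\Ilm$, it follows that
\begin{equation}
F(\rho^*)=\Ilm-G(v,\rho^*)\ge c\rho^*. \label{eq:Fbig}
\end{equation}
Set $L=\max\{2,4/c\}$ and $\kappa=\rho^*\,\partial_\rho G(v,\rho^*)=(1+o(1))(\rho^*)^2$. We write $z=\rho/\rho^*$.

{\bf Step 2: the range $0<z\le L$.} Reweight $P\times W$ in proportion to $r(1-r)$, and mark the resulting moments by a tilde. Since $\E|r-p|=o(1)$, this changes the distribution by $o(1)$ in total variation. Hence,
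\[
\wt\Var(X)=v+o(1),\qquad \wt\Cov(X,\ell)=\Cov(r,\ell)+o(1)=o(1).
\]
Let $\zeta=X-a'-b'\ell$ be the residual of the least-squares regression of $X$ on $\ell$ under the reweighted law. Using an independent copy $(X',\ell')$, we have
\[
2\big|\wt\Cov(X,\ell)\big|=\big|\wt\E[(X-X')(\ell-\ell')]\big|\le\wt\E|\ell-\ell'|\le\frac{2}{\gamma}\wt\Var(\ell).
\]
Thus $|b'|\le1/\gamma$, and $\zeta$ is bounded. Moreover,
\[
\tau:=\E[r(1-r)\zeta X]=\E[r(1-r)\zeta^2]=\E[r(1-r)]\big(\wt\Var(X)-b'\wt\Cov(X,\ell)\big)=v^2+o(1).
\]

For small real $t$, apply \eqref{eq:J} with $\wt r=r+t\,r(1-r)\zeta$. The two constraints on $\wt r$ hold by the orthogonality of $\zeta$, and the correlation is $\rho=\rho^*+t\tau/v$. Uniformly in $r\in(0,1)$, we have
\[
d\big(r+r(1-r)\delta\,\big\|\,r\big)=\tfrac12r(1-r)\delta^2(1+O(\delta)).
\]
Therefore $J(\rho)\le(1+o(1))(\rho-\rho^*)^2/2$ throughout the present range. In the same range, $\partial_\rho^2G(v,\rho)=1+o(1)$. Subtracting the Taylor expansion of $G$ at $\rho^*$ gives
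\[
F(\rho)\le F(\rho^*)-\kappa\big[z-1-o(1)(z-1)^2\big].
\]
Since $z-1-\log z\ge(z-1)^2/(2L)$ on $(0,L]$, this proves \eqref{eq:condB} for $z\le L$.

{\bf Step 3: the range $z>L$.} Let $B=F(\rho^*)-\kappa\log L$. Step 2 gives $F(L\rho^*)\le B$. By \eqref{eq:Fbig}, $B\ge c\rho^*/2$ for small $\Ilm$, and hence $B\rho^*\ge\kappa/L$. Using convexity and $F(1)=0$, we obtain
\[
F(\rho)\le B\,\frac{1-\rho}{1-L\rho^*}\le B-B\rho^*(z-L)\le B-\kappa\,\frac{z-L}{L}\le F(\rho^*)-\kappa\log z.
\]
This completes the proof.

\section{Proof of Lemma \ref{lem:near} (Nearly Matched Metrics)}\label{app:near}

Let $w_0$ be the posterior for $(P^0,W^0)$, and set $u(y)=w_0(y)(1-w_0(y))$. Since $w_0$ takes at least three values, $u$ is not constant. Let $\E_0$ denote expectation under $P^0W^0$, and write $\bar u=\E_0[u]$.

The matched pair has $\Ilm=I(P^0,W^0)>0$ and $r=w_0$. By Section \ref{sec:min}, nearby triples have $\Ilm>0$. As $(P,W,q)\to(P^0,W^0,W^0)$, we have
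\[
w\to w_0,\qquad r\to w_0,\qquad u^*=\E[w(1-r)]\to\bar u.
\]

We perturb the LM triple by keeping the conditional marginals $w$ and $r$, while setting
\[
\Pp[X=1,\Xbar=1|Y=y]=w(y)r(y)+\beta(y).
\]
Whenever this defines a distribution, \eqref{eq:J} gives
\begin{equation}
J(\rho)\le I(X;\Xbar|Y)\qquad\text{at }\lambda(\rho)=\E[\beta]/u^*. \label{eq:beta}
\end{equation}
We treat three ranges of $\lambda=\lambda(\rho)$, shrinking the neighborhood as needed.

{\bf Small $\lambda$.} Take $\beta=\lambda u^*u^2/\E[u^2]$. Uniformly near the matched pair,
\[
I(X;\Xbar|Y)=\E\Big[\frac{\beta^2}{2w(1-w)r(1-r)}\Big]+O(\lambda^3).
\]
The coefficient of $\lambda^2/2$ converges to $\bar u^2/\E_0[u^2]$, which is less than one because $u$ is not constant. On the other hand, $G(u^*,\lambda)=\lambda^2/2+O(\lambda^3)$ uniformly. Hence there is a fixed $\lambda_0\in(0,1)$ such that \eqref{eq:condA} holds for $\lambda\in[0,\lambda_0]$ throughout a neighborhood.

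{\bf Intermediate $\lambda$.} The strict concavity in \eqref{eq:G} and compactness give
\[
\delta:=\min_{\lambda\in[\lambda_0,1]}\big(G(\bar u,\lambda)-\E_0[G(u,\lambda)]\big)>0.
\]
Choose $\lambda_1\in(0,1-\lambda_0)$ so that, for all nearby $P$, the function $G(v,\cdot)$ varies by at most $\delta/2$ on subintervals of $[0,1]$ of length $\lambda_1$.

For $\lambda\in[\lambda_0,1-\lambda_1]$, take $\beta=\lambda u^*u/\E[u]$. At the matched pair, all conditional probabilities of $(X,\Xbar)$ are bounded away from zero on this range, and $I(X;\Xbar|Y)=\E_0[G(u,\lambda)]$. The construction is therefore valid nearby, and the mutual information converges uniformly in $\lambda$. By \eqref{eq:beta}, a sufficiently small neighborhood satisfies
\begin{equation}
J(\rho)\le G(u^*,\lambda)-\delta/2\qquad\text{for }\lambda\in[\lambda_0,1-\lambda_1]. \label{eq:margin}
\end{equation}

{\bf Large $\lambda$.} As $\lambda$ increases from $1-\lambda_1$ to $1$, the correlation $\rho$ increases by at most $\lambda_1$. Since $F$ is non-increasing, $J$ increases by at most $\delta/2$. Since $G(u^*,\lambda)$ is increasing in $\lambda$, \eqref{eq:margin} implies \eqref{eq:condA} on this range as well.

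\section*{AI Declaration}

This paper was written by an AI system (Claude, Anthropic). No step relies on numerical computation. The proofs have not been independently checked.

\begin{thebibliography}{99}
\small

\bibitem{Survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, 2020.

\bibitem{Hui} J.~Y.~N. Hui, ``Fundamental issues of multiple accessing,'' Ph.D. dissertation, MIT, 1983.

\bibitem{CK81} I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, 1981.

\bibitem{Bal} V.~B. Balakirsky, ``A converse coding theorem for mismatched decoding at the output of binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.

\bibitem{Counter} J.~Scarlett, A.~Somekh-Baruch, A.~Martinez, and A.~Guill\'en i F\`abregas, ``A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, 2015.

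\bibitem{Diag} J.~Scarlett, ``Diagnosing the refuted mismatched decoding converse for binary-input channels,'' arXiv:2609.28109, 2026.

\bibitem{CKbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{KG} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A single-letter upper bound to the mismatch capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, 2021.

\bibitem{SB} A.~Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' arXiv:2203.08524, 2022.

\bibitem{Ratio} A.~Somekh-Baruch, ``Ratio list decoding,'' arXiv:1810.08161, 2018.

\bibitem{Molina} F.~Molina and A.~Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964, 2026.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, 1995.

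\bibitem{Arikan} E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.

\bibitem{BL} C.~Bunte and A.~Lapidoth, ``On the listsize capacity with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{ACZ} R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Erasure, list, and detection zero-error capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.

\bibitem{JV} T.~Jiang and A.~Vardy, ``Asymptotic improvement of the Gilbert--Varshamov bound on the size of binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~8, 2004.

\bibitem{Beyond} ``Constructing binary linear codes beyond the Gilbert--Varshamov bound in subexponential time,'' arXiv:2612.33935, 2026.

\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.

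\bibitem{AG} O.~Alrabiah and V.~Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347, 2026.

\bibitem{EZ} T.~Ericson and V.~A. Zinoviev, ``An improvement of the Gilbert bound for constant weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, 1987.

\bibitem{Litsyn} S.~Litsyn, ``New upper bounds on error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{BM} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.

\bibitem{Bassalygo} L.~A. Bassalygo, ``New upper bounds for error correcting codes,'' \emph{Probl. Peredachi Inf.}, vol.~1, no.~4, 1965.

\bibitem{Sid} V.~M. Sidel'nikov, ``Upper bounds for the number of points of a binary code with a specified code distance,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~2, 1974.

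\bibitem{Welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, 1974.

\bibitem{TVZ} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.

\end{thebibliography}

\end{document}
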